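# On the Choice of m in the m Out of n Bootstrap for Extrema: An Elementary Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rule of Bickel, Götze and van Zwet selects the size $m$ of a bootstrap sample by minimizing the distance between bootstrap distributions at neighboring sizes. Bickel and Sakov [2005] showed, under von Mises conditions, that the resulting bootstrap is consistent for the sample maximum centered at $F^{-1}(1-1/n)$. We give a short proof of their theorem. The largest jump of the bootstrap distribution function and its value at zero do not depend on the data, and these two numbers force $\hat m/n\to0$ and $\hat m\to\infty$. The only probabilistic estimate needed is Chebyshev's inequality. The proof covers every continuous $F$ in a domain of attraction, with or without the original restriction on the search.

*AMS subject classification.* Primary 62G09; secondary 62G20, 62G30.

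*Key words and phrases.* m out of n bootstrap, adaptive choice of m, sample maximum, Kolmogorov distance.

## 1 Introduction

The sample maximum is one of the oldest examples of bootstrap failure. As Bickel and Freedman [1981] observed, a resample of size $n$ contains the largest observation with probability $1-(1-1/n)^n$, so the bootstrap distribution has an atom which does not disappear. Resamples of a nonrandom size $m$, with $m\to\infty$ and $m/n\to0$, restore consistency. See Swanepoel [1986], Athreya and Fukuchi [1993], Deheuvels et al. [1993] and Fukuchi [1994] for extrema, and Bickel et al. [1997] for the general theory.

A way of choosing $m$ from the data was suggested by Bickel, Götze and van Zwet, and studied by Götze and Račkauskas [2001] and Bickel and Sakov [2005, 2008]. Dalitz and Lögler [2024] compare such rules by simulation. The main result of Bickel and Sakov [2005], their Theorem 4, is that the rule works for the maximum. Theirs is the only proof we know of. Our numbering and comparisons refer to the 2005 version of their paper.

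That proof has three components. Sizes of order $n$ are excluded by finding the joint random limit of the bootstrap distributions, through a multivariate Poisson approximation and a conditional limit theorem for Poisson processes. Bounded sizes are excluded by a characterization of extreme value laws from Bickel and Sakov [2002]. Intermediate sizes are treated by the theorem of Athreya and Fukuchi and the asymptotic normality of intermediate order statistics.

In this paper we prove the theorem without any of these results. The first two components are replaced by two deterministic inequalities, and the third by a variance calculation.

Some of the ingredients are borrowed. From Bickel and Sakov we keep the plan of comparing the selected pair of sizes with a pair near $\sqrt n$. The atom is that of Bickel and Freedman. The variance calculation for a single nonrandom $m$ goes back to Athreya and Fukuchi, and summing such bounds along a geometric sequence is a standard device. What we add is that the largest atom and the value at zero separate the bootstrap distributions from one another, and that the value at zero also controls the random centering.

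Section 2 describes the rule. Section 3 states and proves the theorem. The two lemmas it uses are proved in full in the Appendix.

## 2 The rule

Let $X_1,\dots,X_n$ be iid from $F$, with empirical distribution function $\hat F_n$. Let $T_m^*$ be a statistic computed from an iid sample $X_1^*,\dots,X_m^*$ from $\hat F_n$, and let $L^*_{m,n}$ be its distribution function given the data. We write $\|\cdot\|$ for the sup norm and $\lceil t\rceil$ for the smallest integer $\ge t$. The rule has three steps.

1. Fix $0<q<1$ and put $m_j=\lceil q^jn\rceil$, $j=0,1,\dots$. Let $\mathcal M_n$ be the set of distinct values $m_j\ge2$.
2. Compute $\|L^*_{m,n}-L^*_{l,n}\|$ for each $(m,l)$ in a nonrandom set $\mathcal P_n$ of pairs from $\mathcal M_n$ with $l<m$.
3. Let $\Delta_n$ be the smallest of these distances and $(\hat m,\hat l)$ a pair attaining it. Ties are broken in any fixed way, for instance in favor of the largest $m$. The estimate is $L^*_{\hat m,n}$.

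In the *unrestricted search*, $\mathcal P_n$ consists of all pairs of neighbors in $\mathcal M_n$. In the *restricted search* of Bickel and Sakov's Theorem 4, repetitions among the integers $\lceil n/m_j\rceil$ are first eliminated by discarding indices $j$. We need just one property of the search.

**(P)** There are pairs $(m_n',l_n')\in\mathcal P_n$ with $l_n'\to\infty$ and $m_n'/n\to0$.

Both searches satisfy (P). Take $j$ with $q\sqrt n<q^jn\le\sqrt n$. For $j-1\le i\le j+2$ we have $n/m_i\sim q^{-i}\to\infty$, so the four integers $\lceil n/m_i\rceil$ are distinct for large $n$. Since $\lceil n/m_i\rceil$ is monotone in $i$, neither $j$ nor $j+1$ is involved in a repetition, and the pair $(m_j,m_{j+1})$ will do.

We shall also use that $\mathcal M_n$ is geometrically spaced. If $l<m=m_j$ belong to $\mathcal M_n$, then $l\le m_{j+1}<qm+1$ and $l\le m-1$. Averaging these two bounds gives $l<rm$, where $r=(1+q)/2<1$. Hence, for such $l,m$ and all $t>0$,

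$$
m-l\ge(1-r)m,\qquad \sum_{k\in\mathcal M_n,\ k\le t}k\le\frac{t}{1-r}. \tag{1}
$$

## 3 Confidence bounds for extrema

Let $X_{(1,n)}\le\dots\le X_{(n,n)}$ be the order statistics, and put

$$
b_m=F^{-1}(1-1/m),\qquad \hat b_m=\hat F_n^{-1}(1-1/m)=X_{(\lceil n-n/m\rceil,\,n)}.
$$

Given constants $a_m>0$, the pivot and its bootstrap version are

$$
T_n=a_n\big(X_{(n,n)}-b_n\big),\qquad T_m^*=a_m\Big(\max_{i\le m}X_i^*-\hat b_m\Big).
$$

Thus

$$
L^*_{m,n}(x)=\hat F_n^{\,m}\big(\hat b_m+x/a_m\big). \tag{2}
$$

The size $m=1$ was left out of $\mathcal M_n$ because $\hat b_1$ is undefined. If it is admitted, with $\hat b_1=X_{(1,n)}$ and any real $b_1$, nothing below changes.

Our assumption on $F$ is the following.

**(A)** $F$ is continuous, and $F^m(b_m+x/a_m)\to G(x)$ for all $x$, where $G$ is a continuous distribution function which is strictly increasing on $\{0<G<1\}$.

Here $G$ is the limit law of $T_n$. Every continuous $F$ in the domain of attraction of an extreme value law satisfies (A) for suitable $a_m$; see de Haan and Ferreira [2006], Section 1.1.

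Bickel and Sakov assume more: $F$ has a density $f$, and $[(1-F)/f]'$ tends to $1/\gamma$, $-1/\gamma$ or $0$ at the right endpoint $\omega$ of $F$, for some $\gamma>0$. Von Mises' classical theorem (de Haan and Ferreira [2006], Sections 1.1 and 1.2) then gives (A) with, respectively,

$$
\begin{array}{lll}
\text{(I)} & a_m=1/b_m, & G(x)=\exp\{-(1+x)^{-\gamma}\},\quad x>-1,\\
\text{(II)} & a_m=1/(\omega-b_m), & G(x)=\exp\{-(1-x)^{\gamma}\},\quad x<1,\\
\text{(III)} & a_m=mf(b_m), & G(x)=\exp\{-e^{-x}\}.
\end{array}
$$

If one of these formulas fails to give a positive $a_m$ for finitely many $m$, any positive values may be used there. We quote von Mises' theorem only to show that their setting is a special case of ours.

### 3.1 Order of $\hat m$ and consistency

**Theorem 1.** *Under (A) and (P),*

$$
\frac{\hat m}{n}\xrightarrow{p}0,\qquad \hat m\xrightarrow{p}\infty,\qquad \big\|L^*_{\hat m,n}-G\big\|\xrightarrow{p}0 .
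$$

*In particular this holds for the restricted search under the von Mises conditions, which gives Theorem 4 of Bickel and Sakov [2005].*

**Proof.** Since $F$ is continuous, we may assume that the observations are distinct.

*The minimal distance tends to zero.* Lemma 2 (see the Appendix) says that $\|L^*_{M,n}-G\|\xrightarrow{p}0$ for any $M\in\mathcal M_n$, random or not, such that $M\xrightarrow{p}\infty$ and $M/n\xrightarrow{p}0$. Applying it to the two sizes in (P), we get

$$
\Delta_n\le\|L^*_{m_n',n}-G\|+\|L^*_{l_n',n}-G\|\xrightarrow{p}0 .
$$

*Large sizes are not selected.* Comparing the largest jumps of the two distribution functions, as in Lemma 1(i), and then using (1), we get

$$
\Delta_n\ge\frac{\hat m-\hat l}{2en}\ge\frac{1-r}{2e}\cdot\frac{\hat m}{n}.
$$

Hence $\hat m/n\xrightarrow{p}0$.

*Small sizes are not selected.* Let $c_m=(1-1/m)^m$, a strictly increasing sequence with limit $e^{-1}$. Comparing the values at zero, as in Lemma 1(ii), we get

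$$
c_{\hat m}-c_{\hat l}\le L^*_{\hat m,n}(0)-L^*_{\hat l,n}(0)+\frac{\hat l}{n}\le\Delta_n+\frac{\hat m}{n}\xrightarrow{p}0 .
$$

On the event $\{\hat m\le K\}$ the left side is at least $\min_{2\le k\le K}(c_k-c_{k-1})>0$. Hence $P(\hat m\le K)\to0$ for every $K$.

*Consistency.* Lemma 2 now applies with $M=\hat m$. □

**Corollary 1.** *Under (A) and (P), for $0<\alpha<1$,*

$$
P\Big(b_n\le X_{(n,n)}-a_n^{-1}\big(L^*_{\hat m,n}\big)^{-1}(\alpha)\Big)\to1-\alpha .
$$

**Proof.** The event is $\{T_n\ge(L^*_{\hat m,n})^{-1}(\alpha)\}$. By Theorem 1 and the strict monotonicity of $G$, the bootstrap quantile tends to $G^{-1}(\alpha)$ in probability. Since $T_n$ converges in law to the continuous $G$, Slutsky's theorem gives the result. □

### 3.2 Relation to the earlier proof

Lemma 1(i) takes the place of conditions (A.4) and (A.5) of Bickel and Sakov, and hence of their Lemmas 2–5 and Proposition 1. Their restriction on the search entered through (A.5), which is why it can be dropped. Lemma 1(ii) takes the place of (A.0) and (A.3), and no separate case arises when $F$ is itself an extreme value law. The last paragraph of the proof of Lemma 2 replaces their Lemma 1.

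Their longer argument also studies the random limit of $L^*_{m,n}$ when $m/n\to\lambda>0$. That limit is not part of the theorem, and we do not derive it. Like theirs, our proof concerns the exact bootstrap distributions and the Kolmogorov distance.

## A Appendix

**Lemma 1.** *Suppose the observations are distinct. For sizes $l<m\le n$,*

$$
\text{(i)}\qquad \|L^*_{m,n}-L^*_{l,n}\|\ge\frac{m-l}{2en}.
$$

*For every size $m\le n$, with $c_m=(1-1/m)^m$,*

$$
\text{(ii)}\qquad c_m\le L^*_{m,n}(0)\le c_m+\frac mn .
$$

**Proof.** (i) By (2), the jumps of $L^*_{m,n}$ have heights $(i/n)^m-((i-1)/n)^m$, $1\le i\le n$. By convexity the largest is $J_m=1-(1-1/n)^m$. At a point where $L^*_{m,n}$ jumps by $J_m$, the function $L^*_{l,n}$ jumps by at most $J_l$, so their difference jumps by at least $J_m-J_l$. Therefore

$$
2\|L^*_{m,n}-L^*_{l,n}\|\ge J_m-J_l=\frac1n\sum_{i=l}^{m-1}\Big(1-\frac1n\Big)^i\ge\frac{m-l}{en},
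$$

because $(1-1/n)^{n-1}\ge e^{-1}$.

(ii) By (2), $L^*_{m,n}(0)=u^m$, where $u=\hat F_n(\hat b_m)$ lies between $1-1/m$ and $1-1/m+1/n$. On $[0,1]$ the derivative of $u\mapsto u^m$ lies between $0$ and $m$. □

**Lemma 2.** *Assume (A). Let $M=M_n$ be a random element of $\mathcal M_n$, which may depend on the data, such that $M\xrightarrow{p}\infty$ and $M/n\xrightarrow{p}0$. Then $\|L^*_{M,n}-G\|\xrightarrow{p}0$.*

**Proof.** We first center at $b_M$ instead of $\hat b_M$. Put

$$
H_n(x)=\hat F_n^{\,M}(b_M+x/a_M).
$$

Fix $x$ with $0<G(x)<1$, and let

$$
S_m=m\big(1-\hat F_n(b_m+x/a_m)\big),\qquad \mu_m=ES_m=m\big(1-F(b_m+x/a_m)\big).
$$

By (A), $(1-\mu_m/m)^m\to G(x)$. Hence $\mu_m\to-\log G(x)$, and $C=\sup_m\mu_m$ is finite. Since $nS_m/m$ is binomial with parameters $n$ and $\mu_m/m$, we have $\operatorname{Var}S_m\le Cm/n$. For $\varepsilon,\delta>0$, a union bound, Chebyshev's inequality and (1) give

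$$
P\big(|S_M-\mu_M|>\varepsilon\big)\le P(M>\delta n)+\sum_{m\in\mathcal M_n,\ m\le\delta n}\frac{Cm}{n\varepsilon^2}
\le P(M>\delta n)+\frac{C\delta}{(1-r)\varepsilon^2}.
$$

Letting $n\to\infty$ and then $\delta\to0$ shows that $S_M-\mu_M\xrightarrow{p}0$. As $M\xrightarrow{p}\infty$, it follows that $S_M\xrightarrow{p}-\log G(x)$, and so

$$
H_n(x)=(1-S_M/M)^M\xrightarrow{p}G(x).
$$

This convergence is uniform, by Pólya's argument. Indeed, for any $k\ge2$ choose $x_i$ with $G(x_i)=i/k$, $0<i<k$. Monotonicity gives $\|H_n-G\|\le1/k+\max_i|H_n(x_i)-G(x_i)|$. Thus

$$
\|H_n-G\|\xrightarrow{p}0. \tag{3}
$$

It remains to change the centering. With $W_n=a_M(\hat b_M-b_M)$ we have $L^*_{M,n}(x)=H_n(x+W_n)$, so (3) says that

$$
\sup_x\big|L^*_{M,n}(x)-G(x+W_n)\big|\xrightarrow{p}0. \tag{4}
$$

By Lemma 1(ii), $L^*_{M,n}(0)\xrightarrow{p}e^{-1}$. By (A), $G(0)=\lim F^m(b_m)=\lim c_m=e^{-1}$. Taking $x=0$ in (4) therefore gives $G(W_n)\xrightarrow{p}G(0)$. Since $G$ is strictly increasing near $0$, this forces $W_n\xrightarrow{p}0$. The lemma follows from (4) and the uniform continuity of $G$. □
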